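\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xb}{\overline{\Xi}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Vh}{\widehat{V}}

\begin{document}

\title{Chi-square tests of marginal homogeneity in sparse square tables:\\ a sharp threshold and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies tests of marginal homogeneity in a large $I\times I$ table, under Poisson or multinomial sampling and with no condition on individual cells. Let $\kappa$ be the smallest expected number of observations leading from a set of categories to its complement. For the likelihood ratio statistic, Stuart's statistic and every minimum $\phi$-divergence statistic with $\phi$ smooth near $1$ and finite at $0$, the $\chi^2_{I-1}$ approximation holds uniformly over all null tables of connectivity at least $\kappa$ if and only if $\kappa/\sqrt I\to\infty$. No other smooth $\phi$ has a lower threshold. A closed-form correction of Stuart's statistic is then shown to be uniformly valid as soon as $\kappa\to\infty$, whatever the number of categories. The proofs rest on an inequality for electrical networks: in the effective resistance metric, the expected length of the random spanning tree is within an absolute factor of the length of the shortest one.
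\end{abstract}

\section{Introduction}

Let $n=(n_{ij})$ be an $I\times I$ contingency table with expected frequencies $m=(m_{ij})$, obtained by Poisson sampling or by multinomial sampling with total $N$. The model of marginal homogeneity (MH) is given by the linear constraints
\[
m_{i\bullet}=m_{\bullet i},\qquad i=1,\dots,I .
\]
It is the leading example of the models with linear constraints of Haber and Brown \cite{HB}. The classical tests are those of Stuart \cite{Stuart} and Madansky \cite{Mad}, and the conditional test of Caussinus \cite{Cau}. Mart\'{\i}n and Pardo \cite{MP} developed $\phi$-divergence statistics for such models and found their limits for a fixed table. To see how close the exact sizes of the MH tests are to the nominal ones, they simulated a $4\times4$ table. Behind that study lies a general question: how many observations does the chi-square approximation need, and where in the table must they fall?

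Rules like that of Cochran \cite{Coch} ask for large expected frequencies in most cells. This takes at least of order $I^2$ observations, and many more in tables concentrated near the diagonal. Large margins alone are not enough either, since a table may split into blocks. We show that the answer is governed by the \emph{connectivity}
\begin{equation}\label{kappa}
\kappa=\frac12\min_{A}\sum_{i\in A,\ j\notin A}(m_{ij}+m_{ji}),
\end{equation}
where $A$ runs over the nonempty proper sets of categories. The main results are the following.

\begin{enumerate}
\item For the likelihood ratio statistic, Stuart's statistic and the minimum $\phi$-divergence statistics with $\phi$ smooth near $1$ and $\phi(0)<\infty$, the chi-square approximation is uniformly valid if and only if $\kappa/\sqrt I\to\infty$ (Theorem \ref{main}). Nothing else is assumed about the null table. The power divergences with $\lambda>-1$ are included.
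\item For smooth $\phi$ with $\phi(0)=\infty$, and for the conditional statistic, the condition is still necessary. It is sufficient for tables whose effective resistances are $O(1/\kappa)$. The conditional statistic does not need quasi-symmetry for this.
\item A leave-two-out version of Stuart's statistic is uniformly valid when $\kappa\to\infty$, with an error bound free of $I$ (Theorem \ref{size}). A lower bound for its power is given in Theorem \ref{power}.
\end{enumerate}

If the off-diagonal cells are comparable and carry a fixed share of the sample, then $\kappa$ has order $N/I$. The classical tests are then valid for $N\gg I^{3/2}$, when nearly all cells may be empty, and the corrected test is valid for $N\gg I$.

Sparse asymptotics for loglinear models go back to Haberman \cite{Hab}. Portnoy \cite{Por} obtained the exponent $3/2$ for exponential families under moment conditions, and He et al.\ \cite{He} found sharp boundaries in Gaussian problems. Chardon et al.\ \cite{CPZ} determine worst-case likelihood ratio quantiles in logistic regression up to constants. These results do not cover MH, which is not loglinear and has of order $I^2$ nuisance parameters. By duality MH is a problem of empirical likelihood type in dimension $I-1$. The closest results known to us are thus those of Hjort et al.\ \cite{HMV} and Chen et al.\ \cite{CPQ}, which allow dimension at most $o(N^{1/2})$ under moment and eigenvalue conditions. Here the covariance matrix may be arbitrarily ill-conditioned, and single observations may have leverage close to one, because high connectivity does not force small effective resistances (see \cite{AO}).

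Section \ref{S2} contains the notation and a common dual form of the statistics. Section \ref{S3} proves the network inequality, which controls the total effect of the observations with high leverage. The threshold is established in Section \ref{S4}, and the corrected test is studied in Section \ref{S5}.

\section{Basic notation and definitions}\label{S2}

Throughout, $I\ge2$, $r=I-1$, $m_{ij}\ge0$ and $\kappa>0$. Let $b_{ij}\in\mathbb R^I$ be the difference of the $i$-th and $j$-th unit vectors, and put
\[
d=\sum n_{ij}b_{ij},\qquad V=\sum m_{ij}b_{ij}b_{ij}^T,\qquad \Vh=\sum n_{ij}b_{ij}b_{ij}^T,\qquad Q=d^TV^+d,
\]
where $^+$ denotes the Moore--Penrose inverse. Under MH, $d$ has mean zero and covariance $V$. So $Q$ is the statistic one would use if $V$ were known.

\begin{definition}
A pair $(H,a)$ is \emph{admissible} if $0<a\le\infty$ and $H:\mathbb R\to[0,\infty]$ is convex and $C^\infty$ near $0$, with $H(0)=H'(0)=0$ and $H''(0)=1$. We write $h_3=H'''(0)$, $h_4=H''''(0)$ and, with $0\cdot\infty=0$,
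\begin{equation}\label{dual}
\ell(u)=u^Td-\sum n_{ij}H(u_i-u_j),\qquad T_{H,a}=2\sup\{\ell(u):\max_iu_i-\min_iu_i\le a\}.
\end{equation}
\end{definition}

\begin{remark}
Three kinds of statistics have this form.

\textbf{i)} Let $\phi$ be convex and $C^\infty$ near $1$, with $\phi(1)=\phi'(1)=0$, $\phi''(1)=1$ and $\phi(0)=\phi(0+)$. With the conventions of \cite{MP} at zero, the minimum $\phi$-divergence statistic is
\[
T^\phi=2\inf\Big\{\sum m'_{ij}\,\phi(n_{ij}/m'_{ij}):\ m'\ge0\text{ satisfies MH}\Big\}.
\]
Add the Lagrange term $\sum m'_{ij}(u_i-u_j)$ and minimize cell by cell. This gives $T^\phi=T_{H,a}$ with
\[
H(v)=\sup_{y>0}\{v(1-y)-y\phi(1/y)\},\qquad a=\phi(0).
\]
There is no duality gap, by Fenchel's theorem, since the conjugate of the objective is finite near $0$. This is the duality of generalized empirical likelihood \cite{NS}, with a constraint that also comes from the empty cells. The likelihood ratio statistic $G^2$ has $H(v)=v-\log(1+v)$ and $a=1$. The power divergence of index $\lambda>-1$ has $a=1/(\lambda+1)$.

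\textbf{ii)} Stuart's statistic $T^S=d^T\Vh^+d$ has $H(v)=v^2/2$ and $a=\infty$.

\textbf{iii)} The conditional statistic is the likelihood ratio statistic for symmetry within quasi-symmetry. Writing the log odds of cell $(i,j)$ against cell $(j,i)$ as $2(u_i-u_j)$ gives $H(v)=\log\cosh v$ and $a=\infty$.
\end{remark}

For a statistic $T$ let $D(T)=\sup_y|\Pr(T\le y)-\Pr(\chi^2_r\le y)|$. The symbol $\lesssim$ hides a constant that depends at most on $(H,a)$, unless stated otherwise, and never on $I$, $N$ or $m$. The same applies to positive constants $C$ and $c$.

\begin{remark}\label{plans}
All our statistics depend only on the off-diagonal counts. If the off-diagonal $m_{ij}$ are fixed and $N\to\infty$ through the diagonal, these counts converge in total variation to independent Poisson variables. Bounds on probabilities, and by Fatou's lemma upper bounds on expectations, therefore pass from multinomial to Poisson sampling. Counterexamples pass in the other direction. Except in Theorem \ref{counter}, the proofs are written for multinomial sampling.
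\end{remark}

We regard the categories as the vertices of a network with conductances $\omega_{ij}=m_{ij}+m_{ji}$, whose Laplacian is $V$. The effective resistance between $i$ and $j$ is $R_{ij}=b_{ij}^TV^+b_{ij}$.

\begin{definition}
Let $R_{\max}=\max R_{ij}$. Let $\Lambda$ be the least total length of a tree on the $I$ categories, when the pair $ij$ has length $R_{ij}$. Let
\[
\Xi=\sum_{i<j}\omega_{ij}R_{ij}^2,\qquad \Xb=\Xi+\sqrt\Xi .
\]
\end{definition}

We use the following standard facts; see \cite{LP} for (a) and (b).
\begin{enumerate}
\item[(a)] $R$ is a metric, and it does not decrease when conductances are lowered. If a spanning tree is drawn with probability proportional to the product of its conductances, it contains $ij$ with probability $\omega_{ij}R_{ij}$. In particular $\sum_{i<j}\omega_{ij}R_{ij}=r$ (Foster's identity).
\item[(b)] Deleting a vertex $z$ and adding $\omega_{zi}\omega_{zj}/\sum_{l\ne z}\omega_{zl}$ to each $\omega_{ij}$ preserves the resistances between the remaining vertices.
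\item[(c)] Let $V_z$ be $V$ without row and column $z$. Then $\det V_z$ is the total weight of the spanning trees. Also $(V_z^{-1})_{ij}\det V_z$ is the total weight of the spanning forests with two trees, one containing $z$ and the other containing $i$ and $j$ \cite{Cha}.
\item[(d)] A $2k$-edge-connected multigraph contains $k$ edge-disjoint spanning trees \cite{NW}. By scaling and passing to the limit, a network of connectivity $\kappa$ carries spanning trees with nonnegative weights summing to $\kappa$, whose total load on each pair $ij$ is at most $\omega_{ij}$.
\end{enumerate}

Finally, let $\mathcal H=\{u\in\mathbb R^I:\sum u_i=0\}$, with inner product $\ip uw=u^TVw$ and norm $|\cdot|$. Hilbert--Schmidt norms are denoted by $\|\cdot\|$. Put $x_{ij}=V^+b_{ij}$, so that $\ip{x_{ij}}u=u_i-u_j$ and $|x_{ij}|^2=R_{ij}$. Let
\[
K=\{u\in\mathcal H:|u_i-u_j|\le1\text{ for all }i,j\}.
\]
If observation $t\in\{1,\dots,N\}$ falls in cell $(i,j)$, we set $b_t=b_{ij}$ and $x_t=x_{ij}$. We write $\int F(x)\,dm=N\E F(x_1)$, $S=\sum x_t$ and $\Sh=\sum x_t\otimes x_t$. Then
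\begin{equation}\label{basic}
Q=|S|^2,\quad \int x\otimes x\,dm=\Id,\quad \int|x|^4dm=\Xi,\quad \E\|\Sh-\Id\|^2\le\Xi,\quad r^2\le N\Xi .
\end{equation}
The last relation is the Cauchy--Schwarz inequality. MH means that $\E x_t=0$.

\section{Effective resistances of a square table}\label{S3}

Foster's identity gives the first moment of the resistances. The next theorem determines the second moment, and it is the key to the rest of the paper. Short trees in the resistance metric were studied by Coppersmith et al.\ \cite{CFS}. The first and last inequalities below are standard consequences of (a) and (d). We have not seen the middle one elsewhere.

\begin{theorem}\label{network}
For every connected network, $\Lambda\le\Xi\le600\,\Lambda\le600\,r/\kappa$.
\end{theorem}

\begin{proof}
By (a), $\Xi$ is the expected length of a random spanning tree, so $\Lambda\le\Xi$. By (d) and Foster's identity, $\kappa\Lambda\le r$.

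Walking around a shortest tree and skipping repeated vertices gives a closed tour of length at most $2\Lambda$. As $4e^5<600$, it suffices to show that $\Xi$ is at most $2e^5$ times the length of any closed tour through all vertices. We use induction on their number, the case of one vertex being trivial.

Remove a vertex $z$ as in (b), and skip it in the tour. Let $\Xi'$ refer to the new network. Put $A=V_z^{-1}$, $c_i=\omega_{zi}$, $\sigma=1/\sum_i c_i$ and $\Omega=\operatorname{diag}(c_i)$. Then $V_z=V_0+\Omega$, where $V_0$ is the Laplacian of the edges not meeting $z$. Hence $\sum_jA_{ij}c_j=1$ for every $i$. Moreover $R_{zi}=A_{ii}$ and $R_{ij}=A_{ii}+A_{jj}-2A_{ij}$. If $p$ and $q$ are the neighbours of $z$ on the tour, the tour becomes shorter by $R_{pz}+R_{zq}-R_{pq}=2A_{pq}$. So we have to prove that
\begin{equation}\label{step}
\Xi-\Xi'\le4e^5A_{pq}.
\end{equation}

Let $B=\Omega^{1/2}A\Omega^{1/2}$. Expanding the square and using $\sum_jA_{ij}c_j=1$,
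\[
\Xi-\Xi'=\sum_ic_iA_{ii}^2-\frac\sigma2\sum_{i,j}c_ic_j(A_{ii}+A_{jj}-2A_{ij})^2
=\sigma\{4\tr B-(\tr B)^2-2\tr B^2\}.
\]
The eigenvalues of $B$ lie in $[0,1]$ because $V_z\succeq\Omega$. The vector $(\sqrt{c_i})$ has eigenvalue $1$. Call the other eigenvalues $\mu_1\ge\mu_2\ge\cdots$, padded with zeros, and let $s$ be their sum. Then
\begin{equation}\label{change}
\Xi-\Xi'=\sigma\Big\{2-(s-1)^2-2\sum\mu_k^2\Big\}.
\end{equation}

Let $\tau_0$ be the total weight of the spanning trees of the network with Laplacian $V_0$. Keeping in (c) only the forests in which $z$ is isolated gives $A_{pq}\ge\tau_0/\det V_z$. Again by (c),
\[
\varepsilon\tau_0/\sigma+O(\varepsilon^2)=\det(V_0+\varepsilon\Omega)=\det V_z\cdot\varepsilon\prod_k\{1-(1-\varepsilon)\mu_k\}.
\]
Letting $\varepsilon\to0$ we obtain $A_{pq}\ge\sigma\prod_k(1-\mu_k)$.

We may assume that (\ref{change}) is positive. Then $s<1+\sqrt2$, and $\mu_k<1/\sqrt2$ for $k\ge2$. For these $k$ we have $1-\mu_k\ge e^{-2\mu_k}$, so $\prod_{k\ge2}(1-\mu_k)\ge e^{-5}$. Since (\ref{change}) is at most $2\sigma(1-\mu_1^2)\le4\sigma(1-\mu_1)$, inequality (\ref{step}) follows.
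\end{proof}

The following consequence will be applied to the observed table.

\begin{corollary}\label{loo}
In a $k$-edge-connected multigraph on $I$ vertices, with $k\ge4$ and unit conductances, let $R^{(t)}$ be the resistance between the ends of edge $t$ after its deletion. Then $\sum_tR^{(t)}\le r+Cr/k$.
\end{corollary}

\begin{proof}
Loops contribute nothing. Put $\beta_t=1/(1+R^{(t)})$. Edge $t$ has effective resistance $\beta_tR^{(t)}$, so Foster's identity gives $\sum_tR^{(t)}-r=\sum_t\beta_t(R^{(t)})^2$.

By (d) there are two disjoint families of $\lfloor k/4\rfloor$ edge-disjoint spanning trees. Keep one family intact and give every other edge $t$ the conductance $\beta_t$. By Foster's identity the new network has $\Lambda\le r/\lfloor k/4\rfloor$. The effective conductance across a modified edge is at most $\beta_t+1/R^{(t)}\le2/R^{(t)}$. Theorem \ref{network} therefore bounds the sum of $\beta_t(R^{(t)})^2$ over the modified edges by $Cr/k$. Every edge is modified for at least one of the two families.
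\end{proof}

The length $\Lambda$ also controls the constraint in (\ref{dual}). Part b) below follows the usual chaining proof of Gaussian small ball bounds (see \cite{Led}).

\begin{lemma}\label{nets}
a) There is an orthogonal projection $P$ of $\mathcal H$ with $\operatorname{rank}(\Id-P)\le2\Lambda$ and $|Px_{ij}|\le2$ for all $i,j$.

b) If $G$ is standard normal in $\mathcal H$ and $\delta>0$, then $-\log\Pr(G\in\delta K)\le C_\delta\Lambda$.
\end{lemma}

\begin{proof}
For $l\in\mathbb Z$ let $\mathcal N_l$ be a maximal set of categories with mutual resistances greater than $2^l$. There is a tour of length at most $2\Lambda$, so $\mathcal N_l$ is a singleton or has at most $2^{1-l}\Lambda$ points.

a) Let $P$ project onto the vectors that are constant on $\mathcal N_0$. Write $x_{ij}=x_{ii'}+x_{i'j'}+x_{j'j}$, where $i',j'\in\mathcal N_0$ are nearest to $i,j$. The middle term is annihilated by $P$, and the other two have norm at most $1$.

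b) Start from an $l$ for which $\mathcal N_l$ contains all categories, and stop at the first singleton. At each earlier level, link every point of $\mathcal N_l$ to a nearest point of $\mathcal N_{l+1}$. The increment of $G$ along such a link has variance at most $2^{l+1}$. If these increments are at most $\delta2^{-|l|/4}/24$ in absolute value for every $l$, then $G\in\delta K$. By \v Sid\'ak's inequality \cite{Sid}, an intersection of symmetric slabs has Gaussian measure at least the product of their measures. Also $-\log\Pr(|\mathcal N(0,1)|\le1/y)\lesssim\min(y^8,y)$. Hence
\[
-\log\Pr(G\in\delta K)\le C_\delta\Lambda\Big(\sum_{l\le0}2^{-l}2^{2l}+\sum_{l>0}2^{-l}2^{3l/4}\Big),
\]
and both series converge.
\end{proof}

The last result of this section reduces the chi-square approximation of any statistic to a comparison with $Q$.

\begin{lemma}\label{oracle}
a) Under MH, if $\kappa\ge1$ and $0<\eta\le1$, every statistic $T$ satisfies
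\[
D(T)\le\Pr(|T-Q|>\eta\sqrt r)+C(\sqrt\eta+\eta^{-3}\kappa^{-1/2}).
\]
b) Let $\bar x_t=x_t-\E x_t$ and $U=\sum_{s\ne t}\ip{\bar x_s}{\bar x_t}$. With or without MH, $U/\sqrt{2r}$ is asymptotically standard normal when $I\to\infty$ and $\kappa\to\infty$.
\end{lemma}

\begin{proof}
We use Lindeberg's method, replacing the $\bar x_t$ one at a time by centred normal vectors $y_t$ with the same covariance. At step $t$ the part of $U$ that changes is $2\ip{\bar x_t}{Y_t}$, where $Y_t$ is the sum of the other current vectors. Its first two conditional moments are preserved, and $\E|\ip{y_t}{Y_t}|^3\lesssim\E|\ip{\bar x_t}{Y_t}|^3$. By Rosenthal's inequality and $2|\ip x{x'}|\le|x|^2+|x'|^2$,
\[
\sum_t\E|\ip{\bar x_t}{Y_t}|^3\lesssim\sum_t\E|\bar x_t|^3+\sum_{s\ne t}\E|\ip{\bar x_s}{\bar x_t}|^3\lesssim\sqrt{r\Xi}+\Xi\lesssim r/\sqrt\kappa .
\]
By (\ref{basic}), both $\sum|\bar x_t|^2$ and $\sum|y_t|^2$ have variance $\lesssim\Xi\lesssim r/\kappa$. So, with $Y=\sum y_t$,
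\[
\Big|\E f\Big(\frac U{\sqrt r}\Big)-\E f\Big(\frac{|Y|^2-\E|Y|^2}{\sqrt r}\Big)\Big|\lesssim\frac{\sup|f'|+\sup|f'''|}{\sqrt\kappa}.
\]
The covariance of $Y$ lies between $0$ and $\Id$ and differs from $\Id$ by rank at most one. This gives b). Under MH we have $|Y|^2\sim\chi_r^2$, and the same bound holds with $Q-r$ in place of $U$. For a), take for $f$ a step function smoothed over a width $\eta$. Then use that $\chi^2_r$ gives mass $\lesssim\sqrt\eta$ to any interval of length $\eta\sqrt r$, uniformly in $r$.
\end{proof}

\section{$\phi$-divergence test statistics}\label{S4}

\subsection{Chi-square approximation}

In this subsection MH is assumed. We shall expand $\ell$ about $Z=PS$, with $P$ as in Lemma \ref{nets}. Note that $Q=|Z|^2+|S-Z|^2$ and $\E|S-Z|^2\le2\Xi$. Put
\[
z_t=Px_t,\qquad \rho_t=|z_t|^2\le4,\qquad k_{ts}=\ip{z_t}{z_s},\qquad y_t=\sum_{s\ne t}k_{ts},\qquad v_t=\ip Z{x_t}=y_t+\rho_t .
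\]
For any other vector $w$ we abbreviate $w_t=\ip w{x_t}$. For sets of observations $A$ and $B$ let
\[
g_{AB}=\sum_{t\in A\cap B}(x_t-z_t+z_t/N)-\sum_{t\in A,\ s\in B,\ s\ne t}(x_t\otimes x_t-\Id/N)z_s .
\]
When $A$ and $B$ are the whole sample, this equals $g=S-\sum y_tx_t$.

\begin{lemma}\label{moments}
a) $\E\sum(\rho_t^2+v_t^4)\lesssim\Xi$.

b) $\E\big|\sum v_t^2-|Z|^2\big|+\E\big|\sum v_t^3\big|\lesssim\Xb$.

c) $\E|g_{AB}|^2\lesssim\Xi$, and $\E\ip{g_{AB}}w^2\lesssim|w|^2$ for every fixed $w$.
\end{lemma}

\begin{proof}
We write $z=Px$ and $\rho=|z|^2$ inside integrals. Since $\int z\otimes z\,dm=P$, integration over $s$ turns $k_{ts}^2$ into $\rho_t$, and $k_{ts}^4$ into at most $4\rho_t^2$. Hence $\E(y_t^2\mid x_t)\le\rho_t$ and $\E(y_t^4\mid x_t)\le7\rho_t^2$. As $\int\rho^2dm\le\Xi$, this proves a).

Let $\sum'$ denote a sum over distinct indices. For a kernel $F$ of at most four variables, Hoeffding's decomposition gives
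\begin{equation}\label{hoeff}
\E\Big({\sum}'F\Big)^2\lesssim\sum_J\int\Big(\int F\,dm^{J^c}\Big)^2dm^J .
\end{equation}
Here $J$ runs over the sets of variables that contain all those in which $F$ is centred. We also use Bessel's inequality $\|\int\Psi\otimes z\,dm\|^2\le\int\|\Psi\|^2dm$.

Put $B_t=z_t\otimes z_t-P/N$. Then
\[
\sum v_t^2-|Z|^2=2{\sum}'\rho_tk_{ts}+{\sum}'\ip{z_s}{B_tz_{s'}}+{\sum}'\ip{z_s}{B_tz_s}+\sum\rho_t^2-\frac{2|Z|^2-\sum\rho_t}N .
\]
The last two terms have absolute mean $\lesssim\Xi+r/N\lesssim\Xi$. For the three primed sums, the right side of (\ref{hoeff}) is at most
\[
\Big|\int\rho z\,dm\Big|^2+\int\rho^3dm,\qquad \int\rho^2dm,\qquad \int\rho^2dm+\iint k^4\,dm\,dm,
\]
respectively. Each of these is $\lesssim\Xi$.

Next, $|v_t^3-y_t^3|\lesssim\rho_ty_t^2+\rho_t^3$, whose sum has mean $\lesssim\Xi$. Also
\[
\sum y_t^3={\sum}'k_{ts}k_{ts'}k_{ts''}+3{\sum}'k_{ts}^2k_{ts'}+{\sum}'k_{ts}^3 .
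\]
The last sum has absolute mean at most $\Xi$, since $2|k_{ts}|\le\rho_t+\rho_s$. For the first, (\ref{hoeff}) gives $\|\int z^{\otimes3}dm\|^2+\int\rho^3dm\le5\Xi$. For the second, $J$ contains $s'$. If $t\in J$, integration over $s'$ gives a factor $\rho_t\le4$; if $t\notin J$, we use Bessel's inequality. Each term is thus at most $4\int\rho^2dm$ or $4\iint k^4dm\,dm$. This proves b).

For c), the first sum in $g_{AB}$ has covariance at most $\Id-P+P/N^2$. The kernel of the second is centred in both variables. Its inner product with $w$ therefore has second moment at most $2\int\ip xw^2\rho\,dm\le8|w|^2$. Summing the middle expression over an orthonormal basis gives at most $2\Xi$.
\end{proof}

The operator $\Sh$ need not be close to $\Id$, and it may be singular. The next lemma shows that it behaves like $\Id$ on $K$, up to a small additive error. The Gaussian smoothing in its proof is the PAC-Bayesian method, as used by Oliveira \cite{Oli}.

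\begin{lemma}\label{iso}
There is a random variable $Y\ge0$ with $\E Y\lesssim\Xb$ such that
\[
\sum_tw_t^2\,1\{|w_t|\le1\}\lesssim|w|^2+Y\quad\text{for all }w\in\mathcal H,\qquad
|w|^2\lesssim\sum_tw_t^2+Y\quad\text{for all }w\in K .
\]
\end{lemma}

\begin{proof}
Let $f(v)=1-\cos v$, $\widehat F(w)=\sum f(w_t)$, $F=\E\widehat F$ and $F_2(w)=\int f(\ip wx)^2dm$. Put $\eta=1/10$, $\lambda=\eta/16$ and $\sigma^2=1/(\lambda\eta)$. Let $\pi_w=\mathcal N(w,\sigma^2\Id)$. Since $e^y\le1+y+y^2$ for $y\le1$, the variables
\[
W_\pm=\int\exp\{\pm\lambda(\widehat F-F)-\lambda^2F_2\}\,d\pi_0
\]
have mean at most one. Change the measure to $\pi_w$ and apply Jensen's inequality. For all $w$ simultaneously,
\[
\lambda\Big|\int(\widehat F-F)\,d\pi_w\Big|\le\lambda^2\int F_2\,d\pi_w+\frac{|w|^2}{2\sigma^2}+\log(1+W_++W_-).
\]
From $f(v+v')\le2f(v)+2f(v')$ we get $f(v+v')^2\le8v^2+2v'^4$. Hence $\int F_2\,d\pi_w\le8|w|^2+6\sigma^4\Xi$. With $q_t=1-\exp(-\sigma^2|x_t|^2/2)$,
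\[
\int\widehat F\,d\pi_w=\widehat F(w)+\sum q_t-\sum q_tf(w_t),\qquad 0\le q_tf(w_t)\le\eta f(w_t)+q_t^2/\eta .
\]
Therefore $|\widehat F(w)-F(w)|\le\eta\{|w|^2+\widehat F(w)+F(w)\}+Y_0$, where
\[
Y_0=\Big|\sum(q_t-\E q_t)\Big|+\frac1\eta\sum(q_t^2+\E q_t^2)+6\lambda\sigma^4\Xi+\frac1\lambda\log(1+W_++W_-).
\]
We have $f(v)\le v^2/2$ always, and $f(v)\ge v^2/3$ for $|v|\le1$. So both claimed inequalities hold with $Y_0$.

They hold with $0$ in place of $Y_0$ when $\|\Sh-\Id\|\le1/2$, an event that fails with probability at most $4\Xi$. Take $Y=Y_01\{\|\Sh-\Id\|>1/2\}$. As $q_t\le1$ and $\E\sum q_t^2\lesssim\Xi$, we have $(\E Y_0^2)^{1/2}\lesssim1+\Xi$. Hence $\E Y\lesssim(1+\Xi)\min(1,\sqrt\Xi)\lesssim\Xb$.
\end{proof}

The point $Z$ need not satisfy the constraint in (\ref{dual}), but it is close to a point that does.

\begin{lemma}\label{box}
For every $\delta>0$, $\E\dist^2(Z,\delta K)\le C_\delta\Xi$.
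\end{lemma}

\begin{proof}
It suffices to treat $S$ in place of $Z$. The function $\Psi=\dist^2(\cdot,\delta K)$ is convex. Let $\varepsilon_t$ be independent signs, $\gamma_t$ independent standard normal variables, and $G$ a standard normal vector. Symmetrization and Jensen's inequality give
\[
\E\Psi(S)\le\E\Psi\Big(2\sum\varepsilon_tx_t\Big)\le\E\Psi\Big(\sqrt{2\pi}\sum\gamma_tx_t\Big)=\E\Psi\big(\sqrt{2\pi}\,\Sh^{1/2}G\big).
\]
Now $\E|\Sh^{1/2}G-G|^2\le\E\|\Sh-\Id\|^2\le\Xi$. Talagrand's transportation inequality \cite{Tal}, applied to the law of $G$ given $G\in A$, yields $\E\dist^2(G,A)\le-2\log\Pr(G\in A)$. Take $A=\delta K/\sqrt{2\pi}$, and use Lemma \ref{nets} and $\Lambda\le\Xi$.
\end{proof}

We can now compare the statistics (\ref{dual}) with $Q$.

\begin{theorem}\label{upper}
Suppose that MH holds and that $(H,a)$ is admissible.

a) If $a<\infty$, then $\E|T_{H,a}-Q|\lesssim\Xb\lesssim r/\kappa+\sqrt{r/\kappa}$.

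b) If $a=\infty$, then $\Pr(|T_{H,a}-Q|>y\,\Xb)\lesssim1/y+R_{\max}\Xb$ for all $y>0$.
\end{theorem}

\begin{proof}
a) Fix $\delta<\min(a,1/2)$ such that $H$ is smooth and $H''\ge1/2$ on $[-\delta,\delta]$. Put
\[
\psi(y,v)=H(y)-v^2/2-h_3v^3/6-v(y-v).
\]
For all real $v$,
\begin{equation}\label{point}
\psi(y,v)\ge c(y-v)^2-Cv^4\quad(|y|\le a),\qquad \psi(y,v)\le C(y-v)^2+Cv^4\quad(|y|\le\delta).
\end{equation}
For $|v|>\delta/2$ this holds with a large $C$, because $y$ is bounded and $H\ge0$. For $|v|\le\delta/2$, the remainder $H(y)-H(v)-H'(v)(y-v)$ is $\gtrsim(y-v)^2$ on $|y|\le a$ by convexity, and it is $\lesssim(y-v)^2$ on $|y|\le\delta$. It differs from $\psi$ by $O(v^4+v^2|y-v|)$, and (\ref{point}) follows.

For $u=Z+w$ we have the identity
\begin{equation}\label{identity}
\ell(u)=\frac{|Z|^2}2+\frac{|Z|^2-\sum v_t^2}2-\frac{h_3}6\sum v_t^3+\ip wg-\sum\rho_tw_t-\sum\psi(v_t+w_t,v_t).
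\end{equation}
Let $u^0=Z+e$ be the point of $\delta K$ nearest to $Z$, and put
\[
\mathcal R=|S-Z|^2+\Big|\sum v_t^2-|Z|^2\Big|+\Big|\sum v_t^3\Big|+\sum(\rho_t^2+v_t^4)+|g|^2+|e|^2+Y .
\]
The three preceding lemmas give $\E\mathcal R\lesssim\Xb$. If $|e_t|>1$, then $|v_t|>1/2$ and $e_t^2\le16v_t^4$. So Lemma \ref{iso} shows that $\sum e_t^2\lesssim\mathcal R$. From (\ref{point}) and (\ref{identity}) we get
\begin{equation}\label{low}
\ell(u^0)\ge Q/2-C\mathcal R .
\end{equation}

If $u\in aK$, then $(u-u^0)/(2a)\in K$, and Lemma \ref{iso} gives $|u-u^0|^2\lesssim\sum w_t^2+\mathcal R$. The same bound then holds for $|w|^2$. Thus half of the term $-c\sum w_t^2$ supplied by (\ref{point}) absorbs $\ip wg-\sum\rho_tw_t$, at a cost $C\mathcal R$. The other half leaves
\begin{equation}\label{up}
\ell(u)\le Q/2+C\mathcal R-c|u-u^0|^2\qquad(u\in aK).
\end{equation}
Together, (\ref{low}) and (\ref{up}) give $|T_{H,a}-Q|\lesssim\mathcal R$. The second bound in a) is Theorem \ref{network}.

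b) Apply the above with $a=1$. A boundary point $u$ of $K$ has $\ip{u-u^0}{x_{ij}}\ge1/2$ for some $i,j$, so $|u-u^0|^2\ge1/(4R_{\max})$. If $\mathcal RR_{\max}$ is below a small constant, (\ref{low}) and (\ref{up}) give $\ell<\ell(u^0)$ on the boundary. By concavity, $T_{H,\infty}=T_{H,1}$ on this event. Markov's inequality finishes the proof.
\end{proof}

For Stuart's statistic the dependence on $R_{\max}$ can be removed.

\begin{theorem}\label{stuart}
There are absolute constants $C,c$ such that, under MH with $\kappa\ge C\log I$,
\[
\Pr\Big\{|T^S-Q|>y\big(r/\kappa+\sqrt{r/\kappa}\big)\Big\}\lesssim1/y+e^{-c\kappa}\qquad(y>0).
\]
\end{theorem}

\begin{proof}
Here $\psi(y,v)=(y-v)^2/2$. If $\Sh$ is invertible, maximizing (\ref{identity}) over $w$ gives
\begin{equation}\label{st}
|T^S-Q|\lesssim|S-Z|^2+\Big|\sum v_t^2-|Z|^2\Big|+\sum\rho_t^2+\ip g{\Sh^{-1}g}.
\end{equation}
Only the last term remains to be bounded.

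Split the observations into three groups of size at least $N/4$, which is possible as $N\ge\kappa I$. Consider one group, of size $\nu$. Let $\mathcal E$ be the event that its observations form a multigraph with at least $\kappa/4$ edges in every cut. For an integer $j\ge1$, at most $I^{2j+2}$ cuts of the network have weight in $[2\kappa j,2\kappa(j+1))$ \cite{KS}. By Chernoff's bound each of them fails with probability at most $e^{-\kappa j/16}$. So $\Pr(\mathcal E^c)\lesssim e^{-c\kappa}$.

Let $M=(N/\nu)\sum x_t\otimes x_t$, summed over the group. On $\mathcal E$, $\tr M^{-1}$ is $\nu$ times the conditional mean of the resistance, in this multigraph, between the ends of a new observation. Exchangeability of the $\nu+1$ observations and Corollary \ref{loo} give $\E(1_{\mathcal E}\tr M^{-1})\le r+Cr/\kappa$. Also $\E\tr M=r$. The positive semidefinite operator $M'=M^{-1}-2\,\Id+M$ therefore satisfies
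\[
\E(1_{\mathcal E}\tr M')\le Cr/\kappa+2r\Pr(\mathcal E^c)\lesssim r/\kappa,
\qquad \Sh^{-1}\preceq4M^{-1}\preceq8\,\Id+4M'\ \text{ on }\mathcal E .
\]

The vector $g$ is the sum of the nine $g_{AB}$ in which $A$ and $B$ are groups. Each of them is independent of at least one group. Using that group and Lemma \ref{moments} c),
\[
\E\big\{1_{\mathcal E}\ip{g_{AB}}{\Sh^{-1}g_{AB}}\big\}\lesssim\E|g_{AB}|^2+\E(1_{\mathcal E}\tr M')\lesssim r/\kappa .
\]
Apply Markov's inequality to (\ref{st}) on the intersection of the three events $\mathcal E$.
\end{proof}

\subsection{Sharpness of the threshold}

One might hope to remove the term $r/\kappa$ by a good choice of $\phi$. The next theorem shows that this is impossible. Expansions like (\ref{bias}) below are known for empirical likelihood and its relatives \cite{DHR,Cor}; we derive the one we need.

\begin{theorem}\label{counter}
For every admissible $(H,a)$ there is $\beta\ne0$ with the following property. Whenever $I\to\infty$ and $\kappa\ge I^{1/4}$, there are tables satisfying MH, with connectivity $\kappa$ and $R_{\max}\le2/\kappa$, for which
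\[
\frac{T_{H,a}-r-(\beta+o(1))\,r/\kappa}{\sqrt{2r}}\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N(0,1).
\]
For $G^2$, Stuart's statistic and the conditional statistic one can take $\beta>0$.
\end{theorem}

\begin{proof}
We use Poisson sampling. First let $m=\kappa m^0$, where $m^0$ is a fixed table on $q+1$ categories that satisfies MH and has connectivity one. Put
\[
\zeta=\frac{n-m}{\sqrt\kappa},\quad A=\Sh-\Id,\quad \mathcal T=\int x^{\otimes3}dm,\quad \widehat{\mathcal T}=\sum x_t^{\otimes3},\quad \tau=\int|x|^2x\,dm .
\]
The event $\mathcal G$ that $\max|\zeta_{ij}|\le\kappa^{1/4}$ fails with probability $O(e^{-c\sqrt\kappa})$. On $\mathcal G$, for large $\kappa$, the implicit function theorem gives a critical point of $\ell$ with coordinates $o(1)$, which is a smooth function of $n/\kappa$. It is a global maximizer by concavity. Taylor expansion gives
\[
T_{H,a}=|S|^2-\ip S{AS}-\frac{h_3}3\widehat{\mathcal T}(S,S,S)-\frac{h_4}{12}\int\ip Sx^4dm+\Big|AS+\frac{h_3}2\mathcal T(S,S,\cdot)\Big|^2
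\]
on $\mathcal G$, with an error $O(\kappa^{-3/2}\max|\zeta_{ij}|^5)$.

We take expectations up to $O(\kappa^{-3/2})$. The Poisson cumulants give
\[
\E\ip S{AS}=\Xi,\qquad \E\widehat{\mathcal T}(S,S,S)=\|\mathcal T\|^2+3\Xi,\qquad \E\int\ip Sx^4dm=3\Xi .
\]
Write $A=\mathcal T(S,\cdot,\cdot)+A'$. Then $A'$ is uncorrelated with $S$, and $\E\|A'\|^2=\Xi-\|\mathcal T\|^2$. To the required order the fourth moments are Gaussian. So the last square has mean $\Xi-\|\mathcal T\|^2+(1+h_3/2)^2(2\|\mathcal T\|^2+|\tau|^2)$. Altogether,
\begin{equation}\label{bias}
\E(T_{H,a}1_{\mathcal G})-q=-\Big(h_3+\frac{h_4}4\Big)\Xi+\Big(1+\frac{5h_3}3+\frac{h_3^2}2\Big)\|\mathcal T\|^2+\Big(1+\frac{h_3}2\Big)^2|\tau|^2+O(\kappa^{-3/2}).
\end{equation}
The quantities $\Xi$, $\|\mathcal T\|^2$ and $|\tau|^2$ are constant multiples of $1/\kappa$. The three coefficients cannot all vanish, since $h_3=-2$ makes the second one equal to $-1/3$.

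Consider the following choices of $m^0$, with all unlisted cells zero.
\begin{enumerate}
\item $m^0_{12}=m^0_{21}=1$. Here $\mathcal T=0$, $\tau=0$ and $\Xi=1/(2\kappa)$.
\item $m^0_{12}=m^0_{23}=m^0_{31}=1$. Here $\tau=0$ and $\|\mathcal T\|^2=2/(3\kappa)$.
\item $m^0_{12}=2$ and $m^0_{21}=m^0_{23}=m^0_{31}=1$. Here $\kappa R_{12}=2/7$ and $\kappa R_{23}=\kappa R_{31}=4/7$, so $\tau=-\frac27x_{12}\ne0$.
\end{enumerate}
If the first nonzero coefficient is the $j$-th, choose the $j$-th table. Then (\ref{bias}) equals $q\beta/\kappa+O(\kappa^{-3/2})$ with $\beta\ne0$. For $G^2$ and the conditional statistic $\beta=1/4$, and for $T^S$ it is $1/3$.

Now take $\lfloor r/q\rfloor$ copies of $\kappa m^0$ that share one category and are otherwise disjoint. If a category is left over, attach it by a copy of $\kappa$ times the first table; this adds $O_P(1)$ to the statistic. The resulting table satisfies MH, has connectivity $\kappa$, and has $R_{\max}\le2/\kappa$.

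With probability tending to one, $\mathcal G$ holds in every copy. The separate maximizers, shifted to agree at the shared category, then satisfy the constraint in (\ref{dual}). So $T_{H,a}$ is the sum of the truncated statistics of the copies. These are independent, have mean $q+q\beta/\kappa+O(\kappa^{-3/2})$, variance tending to $2q$, and bounded third moments. Lyapunov's theorem gives the result.
\end{proof}

Let $\mathcal D_T(I,\kappa)$ be the supremum of $D(T)$ over both sampling plans and all $I\times I$ tables that satisfy MH and have connectivity at least $\kappa$. Our first main result describes this worst-case error.

\begin{theorem}\label{main}
Let $T$ be Stuart's statistic, or $T_{H,a}$ for an admissible pair with $a<\infty$. Then
\[
\mathcal D_T(I,\kappa)\lesssim(\sqrt I/\kappa)^{1/14}.
\]
Along any sequence with $I\to\infty$,
\[
\mathcal D_T(I,\kappa)\to0\quad\text{if and only if}\quad\kappa/\sqrt I\to\infty,
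\]
and $\mathcal D_T(I,\kappa)\to1$ if $\kappa/\sqrt I\to0$.

For a general admissible pair with $a=\infty$, the same statements hold when the supremum is restricted to tables in which $R_{\max}$ times the connectivity is at most a fixed $C_0\ge2$. The constant then also depends on $C_0$.
\end{theorem}

\begin{proof}
Consider a table of connectivity $\kappa$ with $\vartheta=\sqrt I/\kappa$ below a small constant; otherwise the bound is trivial. Then $\kappa\ge C\log I$, $\kappa^{-1/2}\le\sqrt\vartheta$ and $r/\kappa+\sqrt{r/\kappa}\le2\sqrt{r\vartheta}$. In the restricted class also $R_{\max}\Xb\lesssim\vartheta$. Theorems \ref{upper} and \ref{stuart} give $\Pr(|T-Q|>\eta\sqrt r)\lesssim\sqrt\vartheta/\eta$ for $\eta\le1$. Apply Lemma \ref{oracle} with $\eta=\vartheta^{1/7}$.

If $\kappa\le C_1\sqrt I$ along a subsequence, use Theorem \ref{counter} with connectivity $C_1\sqrt I$. The standardized statistic is then asymptotically normal with nonzero mean. If $\kappa=o(\sqrt I)$, use connectivity $\max(\kappa,I^{1/4})$, for which the standardized statistic diverges.
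\end{proof}

\begin{remark}
Under multinomial sampling, \cite{MP} also requires the fitted total to be $N$. This does not change $G^2$. For a power divergence with $\lambda>-1$ and $\lambda\neq0$, minimizing over the scale of the fitted table shows that $T$ is replaced by
\[
\frac{2N}{\lambda(\lambda+1)}\Big\{\Big(1+\frac{\lambda T}{2N}\Big)^{\lambda+1}-1\Big\}.
\]
As $N\ge\kappa I$, the difference is $O_P(I/\kappa)$ when $\kappa\to\infty$, and it vanishes in the Poisson limit. So the threshold is the same.
\end{remark}

\begin{remark}
A power divergence has $h_3=-(\lambda+2)$ and $h_4=(\lambda+2)(2\lambda+3)$. For a symmetric table, the leading term of (\ref{bias}) is therefore $(\lambda+2)(1-2\lambda)\Xi/4$. It is positive for $\lambda=0$ and negative for $\lambda=2/3$ and $\lambda=1$. These signs agree with the sizes $0.0694$, $0.0376$ and $0.0237$ reported in \cite[Table 2]{MP} for $N=100$ and nominal size $0.05$.
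\end{remark}

\section{A corrected test: Marginal homogeneity below the threshold}\label{S5}

\subsection{Description of the test}

When the observed table is connected, Stuart's statistic is $r+\sum_{s\ne t}b_s^T\Vh^+b_t$. Its bias arises because $\Vh$ depends on $b_s$ and $b_t$. We delete these two observations from $\Vh$, and add the identity to keep the inverse bounded. Deleting the diagonal terms, and deleting pairs from a variance estimate, are devices from high-dimensional tests for means \cite{CQ,PA}. Here the full matrix is inverted.

For a set $F$ of observations let $M^F=(\Id+\sum_{t\notin F}b_tb_t^T)^{-1}$. Put $M=M^\emptyset$ and $\Pi_{st}=b_s^TMb_t$. Let $\Pi_F$ be the principal submatrix of $\Pi$ on $F$. Woodbury's formula gives
\begin{equation}\label{wood}
(b_s^TM^Fb_t)_{s,t\in F}=(\Id-\Pi_F)^{-1}-\Id .
\end{equation}

\begin{definition}
The corrected statistic is
\[
T^*=r+\sum_{s\ne t}b_s^TM^{\{s,t\}}b_t=I-1+\sum_{s\ne t}\frac{\Pi_{st}}{(1-\Pi_{ss})(1-\Pi_{tt})-\Pi_{st}^2}.
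\]
MH is rejected when $T^*$ exceeds the $(1-\alpha)$ quantile of $\chi^2_{I-1}$.
\end{definition}

The statistic is a function of the table and has no tuning constant. It needs one $I\times I$ inversion and a double sum over the nonempty cells. Under MH its mean is exactly $I-1$.

\subsection{Asymptotic sizes and powers}

Our second main result is that the error of $T^*$ is bounded in terms of $\kappa$ alone.

\begin{theorem}\label{size}
Under MH with $\kappa\ge1$, $\E(T^*-Q)^2\le Cr/\sqrt\kappa$. Consequently
\[
\sup_{I\ge2}\mathcal D_{T^*}(I,\kappa)\le C\kappa^{-1/14},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\Gamma_{st}=\ip{x_s}{x_t}$. For $A=\{s,t\}$ put $\xi_A=b_s^TM^Ab_t-\Gamma_{st}$. Then
\[
T^*-Q=2\sum_A\xi_A-\Big(\sum|x_t|^2-r\Big),
\]
and the last bracket has second moment at most $\Xi$.

\emph{Step 1.} For $p\notin A$ let $\Delta_p\xi_A$ be $\xi_A$ minus the same quantity computed without observation $p$. Let $\Delta_F=\prod_{p\in F}\Delta_p$. Each $\xi_B$ is centred in each of the observations in $B$, and so are its differences. Hence $\E\xi_A\xi_B=\E(\Delta_{B\setminus A}\xi_A)(\Delta_{A\setminus B}\xi_B)$, and
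\begin{equation}\label{var}
\E\Big(\sum_A\xi_A\Big)^2\le\sum_{A,B}\E(\Delta_{B\setminus A}\xi_A)^2 .
\end{equation}

\emph{Step 2.} If $F$ has at most four elements, the left side of (\ref{wood}) has trace at most $8$. So $\det(\Id-\Pi_F)\ge9^{-4}$. Also $0\preceq\Pi\preceq\Id$, which gives
\begin{equation}\label{rows}
\sum_s\Pi_{st}^2\le\Pi_{tt}\le1 .
\end{equation}
For $B=A$ we have $|\xi_A|\lesssim|\Pi_{st}-\Gamma_{st}|+|\Pi_{st}|(\Pi_{ss}+\Pi_{tt})$. These terms contribute $\lesssim\|\Pi-\Gamma\|^2+\sum\Pi_{tt}^2$ to the sum of squares in (\ref{var}).

For $B\ne A$, formula (\ref{wood}) shows that $\Delta_{B\setminus A}\xi_A$ is a fixed rational function of the entries of $\Pi_{A\cup B}$. Its denominator is a product of the determinants above. By inclusion and exclusion, its power series is, up to sign, the sum over the walks from $s$ to $t$ in $A\cup B$ that visit every point. Every monomial of the series is thus divisible by the product of the entries along some spanning tree of $A\cup B$. Multiplying by the denominator, the same holds for the numerator. Therefore
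\[
(\Delta_{B\setminus A}\xi_A)^2\lesssim\sum_{\text{trees on }A\cup B}\ \prod_{\text{edges }pp'}\Pi_{pp'}^2 .
\]
These trees have three or four vertices. Summing out the leaves by (\ref{rows}) gives a total $\lesssim\sum\Pi_{tt}^2$. Finally, $\sum\Pi_{tt}^2\le2\|\Pi-\Gamma\|^2+2\sum|x_t|^4$. So (\ref{var}) is $\lesssim\E\|\Pi-\Gamma\|^2+\Xi$.

\emph{Step 3.} Let $\lambda_1\le\dots\le\lambda_r$ and $\widehat\lambda_1\le\dots\le\widehat\lambda_r$ be the ordinary eigenvalues of $V$ and $\Vh$ on $\{\sum u_i=0\}$. The matrices $\Pi$ and $\Gamma$ have the same range. Their nonzero eigenvalues are, respectively, the nonzero $\widehat\lambda_j/(1+\widehat\lambda_j)$ and the nonzero eigenvalues of $\Sh$. Comparing both with the projection onto that range,
\[
\|\Pi-\Gamma\|^2\le2\|\Sh-\Id\|^2+2\sum_j(1+\widehat\lambda_j)^{-1}.
\]
The number $q$ of eigenvalues of $\Sh$ below $1/2$ is at most $4\|\Sh-\Id\|^2$. On a subspace of codimension $q$ we have $u^T\Vh u\ge u^TVu/2$. So $\widehat\lambda_{j+q}\ge\lambda_j/2$ by the minimax principle, and
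\[
\E\|\Pi-\Gamma\|^2\lesssim\Xi+\sum_j(1+\lambda_j)^{-1}.
\]

\emph{Step 4.} Let $\sum u_i=0$, and let $\gamma_1,\dots,\gamma_r$ be the gaps between the ordered coordinates of $u$. Each gap is crossed by conductance at least $2\kappa$, so $u^TVu\ge2\kappa\sum\gamma_j^2$. Adding the increments of $y\mapsto y|y|$ over the gaps,
\begin{equation}\label{sup}
\max_iu_i^2\le2\Big(\sum\gamma_j^2\Big)^{1/2}(u^Tu)^{1/2}\le\frac{u^T(V+\Id)u}{\sqrt{2\kappa}}.
\end{equation}
Thus the inverse of $V+\Id$ on $\{\sum u_i=0\}$ has diagonal entries at most $(2\kappa)^{-1/2}$. Its trace $\sum_j(1+\lambda_j)^{-1}$ is at most $I/\sqrt{2\kappa}$. With Theorem \ref{network}, this proves the first assertion. The second follows from Lemma \ref{oracle} with $\eta=\kappa^{-1/7}$.
\end{proof}

\begin{remark}
The condition $\kappa\to\infty$ cannot be dropped. For $I=2$ and Poisson sampling, both off-diagonal cells are empty with probability $e^{-2\kappa}$. Every function of the off-diagonal counts then has an atom of at least that size.
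\end{remark}

By Theorem \ref{size}, when $\kappa\to\infty$ the test has the same limiting power as the test based on $Q$ against contiguous alternatives. For large $I$ the individual alternatives of interest are not contiguous, and the next theorem treats them.

\begin{theorem}\label{power}
Consider any sequence of tables with $I\to\infty$ and $\kappa\to\infty$. Put $\mu=\E d$ and $\theta=\mu^T(V+\Id)^{-1}\mu$. If $\theta/\sqrt{2r}\to\theta_0<\infty$, the lower limit of the power of $T^*$ at nominal size $\alpha$ is at least $\Pr\{\mathcal N(\theta_0,1)>z_{1-\alpha}\}$, where $z_{1-\alpha}$ is the standard normal quantile.
\end{theorem}

\begin{proof}
Write $b_t=\bar b_t+\mu/N$. Then $T^*-r=W_2+2W_1+W_0$, where
\[
W_2=\sum_{s\ne t}\bar b_s^TM^{\{s,t\}}\bar b_t,\qquad
W_1=\frac1N\sum_{s\ne t}\bar b_t^TM^{\{s,t\}}\mu,\qquad
W_0=\frac1{N^2}\sum_{s\ne t}\mu^TM^{\{s,t\}}\mu .
\]
Step 1 above applies to the centred vectors, and centring does not increase the second moments in (\ref{var}). Steps 2--4 do not use MH. So $\E(W_2-U)^2=o(r)$, and $W_2/\sqrt{2r}$ is asymptotically standard normal by Lemma \ref{oracle}.

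Let $u=(V+\Id)^{-1}\mu$. Since $M^{\{s,t\}}\succeq M$,
\[
\frac N{N-1}W_0\ge\mu^TM\mu\ge2\mu^Tu-u^T(\Vh+\Id)u=\theta-u^T(\Vh-V)u .
\]
By (\ref{sup}) the last term has variance at most $\sum m_{ij}(u_i-u_j)^4\lesssim\theta^2/\sqrt\kappa$. Hence $W_0\ge\theta-o_P(\sqrt r)$.

For $W_1$, fix $s$ and put $w=M^{\{s\}}\mu$ and $\pi_t=b_t^Tw$. Let $\Pi$ now refer to the sample without $s$. For $F$ not containing $s$, Woodbury's formula gives $(b_t^TM^{F\cup\{s\}}\mu)_{t\in F}=(\Id-\Pi_F)^{-1}(\pi_t)_{t\in F}$. So $b_t^TM^{\{s,t\}}\mu=O(|\pi_t|)$, and its difference $\Delta_p$ is $O\{|\Pi_{tp}|(|\pi_t|+|\pi_p|)\}$. Apply (\ref{var}) to one-point sets, use (\ref{rows}), and average over $s$. This gives
\[
\E W_1^2\lesssim\E\sum_{t\ne s}\pi_t^2\le\E\mu^Tw .
\]
We have $|b_s^TM\mu|=|b_s^Tw|/(1+b_s^TM^{\{s\}}b_s)\ge|b_s^Tw|/3$. By exchangeability,
\[
\E w^TVw\le9\,\E\sum_t(b_t^TM\mu)^2\le9\,\E\mu^TM\mu\le9\,\E\mu^Tw .
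\]
Also $w^Tw\le\mu^Tw$. Therefore $(\E\mu^Tw)^2\le\theta\,\E w^T(V+\Id)w\le10\,\theta\,\E\mu^Tw$. It follows that $\E W_1^2\lesssim\theta=o(r)$, which completes the proof.
\end{proof}

If the smallest nonzero eigenvalue of $V$ tends to infinity, then $\theta\sim\mu^TV^+\mu$. The bound is then the limit of the classical noncentral chi-square power.

\subsection{Conclusions}

For the usual tests of marginal homogeneity, what has to be large is the expected number of observations crossing each split of the categories. The individual cells may be as small as one likes. The classical statistics need this number to be large compared with $\sqrt I$, and no smooth divergence avoids that. Far below the threshold, the size of the likelihood ratio, Stuart and conditional tests can tend to one. The corrected statistic only needs the number itself to be large.

Three limitations should be stated. For the conditional statistic, and for divergences with $\phi(0)=\infty$, sufficiency is proved only under a bound on $R_{\max}$. The statistics of \cite{MP} that use one divergence for estimation and another for testing are not covered. Finally, we have not tried to optimize the constants or the exponent $1/14$, so the theorems identify the correct scale but do not give a numerical rule for small tables.

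\begin{thebibliography}{99}\small

\bibitem{AO} Anari, N. and Oveis Gharan, S. (2015). Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. \emph{Proc. 56th IEEE FOCS}, 20--39.

\bibitem{Cau} Caussinus, H. (1965). Contribution \`a l'analyse statistique des tableaux de corr\'elation. \emph{Ann. Fac. Sci. Univ. Toulouse} 29, 77--183.

\bibitem{Cha} Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM J. Algebraic Discrete Methods} 3, 319--329.

\bibitem{CPZ} Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

\bibitem{CPQ} Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. \emph{Biometrika} 96, 711--722.

\bibitem{CQ} Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

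\bibitem{Coch} Cochran, W. G. (1954). Some methods for strengthening the common $\chi^2$ tests. \emph{Biometrics} 10, 417--451.

\bibitem{CFS} Coppersmith, D., Feige, U. and Shearer, J. (1996). Random walks on regular and irregular graphs. \emph{SIAM J. Discrete Math.} 9, 301--308.

\bibitem{Cor} Corcoran, S. A. (1998). Bartlett adjustment of empirical discrepancy statistics. \emph{Biometrika} 85, 967--972.

\bibitem{DHR} DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.

\bibitem{HB} Haber, M. and Brown, M. B. (1986). Maximum likelihood methods for log-linear models when expected frequencies are subject to linear constraints. \emph{J. Amer. Statist. Assoc.} 81, 477--482.

\bibitem{Hab} Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. \emph{Ann. Statist.} 5, 1148--1169.

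\bibitem{He} He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika} 108, 741--748.

\bibitem{HMV} Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.

\bibitem{KS} Karger, D. R. and Stein, C. (1996). A new approach to the minimum cut problem. \emph{J. ACM} 43, 601--640.

\bibitem{Led} Ledoux, M. (1996). Isoperimetry and Gaussian analysis. In \emph{Lecture Notes in Mathematics} 1648, 165--294. Springer.

\bibitem{LP} Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

\bibitem{Mad} Madansky, A. (1963). Tests of homogeneity for correlated samples. \emph{J. Amer. Statist. Assoc.} 58, 97--119.

\bibitem{MP} Mart\'{\i}n, N. and Pardo, L. (2010). Poisson loglinear modeling with linear constraints on the expected cell frequencies. arXiv:1008.2732.

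\bibitem{NW} Nash-Williams, C. St. J. A. (1961). Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.} 36, 445--450.

\bibitem{NS} Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

\bibitem{Oli} Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194.

\bibitem{PA} Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. \emph{J. Statist. Plann. Inference} 143, 929--943.

\bibitem{Por} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

\bibitem{Sid} \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

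\bibitem{Stuart} Stuart, A. (1955). A test for homogeneity of the marginal distributions in a two-way classification. \emph{Biometrika} 42, 412--416.

\bibitem{Tal} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

\end{thebibliography}

\end{document}
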